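\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Res}{\mathbf{R}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\aPhi}{{\bm{\Phi}}}
\newcommand{\aPsi}{{\bm{\Psi}}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\ps}{\bm{\psi}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\Del}{{\bm{\Delta}}}
\newcommand{\ze}{{\bm{\zeta}}}
\newcommand{\rh}{\bm{\rho}}
\newcommand{\cU}{\mathcal{U}}
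\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tT}{\intercal}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\gin}{\underline{g}_S}
\newcommand{\gout}{\bar{g}_S}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{rmq}{Remark}

\begin{document}

\title{Exact Rates for the Gap Between Transform-Learning NMF and Joint-Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transform-learning NMF (TL-NMF) fits an orthogonal transform and a nonnegative factorization simultaneously, whereas JD+NMF first obtains the transform by joint-diagonalization. For $S$ data realizations, Zhang, Soubies and F\'evotte bounded the gap between the two methods by $O(1/S)$ and observed a decay in $1/S^2$ numerically. We prove the faster rate whenever the transform is identifiable and the factorization rank is at least the true one. No uniqueness or regularity of the NMF is required. In the Gaussian model, our finite-sample bound also reduces the dependence on the number of frames from linear to polylogarithmic. We compute the limit law of $S^2$ times the gap and show that the limit is almost surely positive, so the exponent is exact. If either hypothesis is dropped, the gap can be of order $1/S$.
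\end{abstract}

\begin{IEEEkeywords}
Nonnegative matrix factorization, transform learning, joint-diagonalization, two-step estimation, tangent cone.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{onsider} $S$ independent copies $\Y^{(1)},\dots,\Y^{(S)}$ of a centered random matrix $\Y\in\R^{M\times N}$, $M\ge2$, whose columns (frames) $\y_n$ are decorrelated by a single orthogonal matrix $\bar\aPhi$:
\begin{equation}\label{eq:model}
\bar\aPhi\,\E(\y_n\y_n^\tT)\,\bar\aPhi^\tT=\Diag(\bar v_{1n},\dots,\bar v_{Mn}),\qquad n=1,\dots,N.
\end{equation}
The variance matrix $\bar\V=(\bar v_{mn})$ has positive entries and nonnegative rank $\bar K$. The Gaussian composite model (GCM) of~\cite{Fevotte2009} is the case where the entries of $\bar\aPhi\Y$ are independent and Gaussian.

Fix a rank $K\ge1$ and a regularization parameter $\epsilon_0>0$. For $\aPhi$ in the orthogonal group $\mathcal O(M)$, put
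\[
\A_n=\frac1S\sum_{s=1}^S\y_n^{(s)}\y_n^{(s)\tT}+\epsilon_0\Id,\qquad [\X(\aPhi)]_{mn}=[\aPhi\A_n\aPhi^\tT]_{mm}.
\]
The spectrogram $\X(\aPhi)$ is to be approximated by an element of
\[
\cU=\{\mathbf W\mathbf H+\epsilon_0\mathbf 1_{M\times N}:\ \mathbf W\in\R_+^{M\times K},\ \mathbf H\in\R_+^{K\times N}\}
\]
in the Itakura-Saito divergence $D(\X|\U)=\sum_{m,n}f(x_{mn}/u_{mn})$, where $f(y)=y-\log y-1$. Define
\begin{equation}\label{eq:objectives}
L_S(\aPhi)=MN+\sum_{m,n}\log[\X(\aPhi)]_{mn},\qquad I_S(\aPhi,\U)=D(\X(\aPhi)|\U),\qquad C_S=L_S+I_S.
\end{equation}
Transform-learning nonnegative matrix factorization (TL-NMF) was introduced in~\cite{Fagot2018}. In the form studied in~\cite{Zhang2020,Zhang2022}, it minimizes $C_S$ over $\mathcal O(M)\times\cU$. The two-step method JD+NMF~\cite{Zhang2022} first minimizes $L_S$, which is the joint-diagonalization (JD) criterion of~\cite{PhamCardoso2001}, and then minimizes $I_S$ over $\U$ alone. We write $(\aPhi^*,\U^*)$ and $(\aPhi^\bullet,\U^\bullet)$ for global solutions of TL-NMF and JD+NMF, and use the same superscripts for quantities evaluated at them.

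Zhang, Soubies and F\'evotte~\cite{Zhang2022} showed that both solution sets are nonempty and compact. They compared the sets through the \emph{inner} and \emph{outer gaps}
\[
\gin=\min\,(I_S^\bullet-I_S^*),\qquad \gout=\max\,(I_S^\bullet-I_S^*),
\]
taken over all pairs of solutions. One has $0\le\gin\le\gout$. The sets intersect exactly when $\gin=0$, and coincide exactly when $\gout=0$. Their main estimate \cite[Prop.~2 and Thm.~4]{Zhang2022} concerns the GCM with $K\ge\bar K$: if $h_S=3(\sqrt M+r)/\sqrt S<1$, then
\begin{equation}\label{eq:old}
\gout\le MN\frac{h_S^2}{1-h_S}\quad\text{with probability at least }(1-2e^{-r^2/2})^N.
\end{equation}
To our knowledge this $O(1/S)$ bound has not been improved. The experiments of~\cite{Zhang2022} show a decay in $1/S^2$, and it was left open there whether both gaps have that rate or whether they behave differently. The case $K<\bar K$ was also set aside.

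There is a classical reason to expect a fast rate. JD is the likelihood estimator of common principal components, whose first-order theory is due to Flury~\cite{Flury1986}; see also~\cite{Afsari2008} on the sensitivity of JD. In that model the transform and the variances are orthogonal parameters in the sense of Cox and Reid~\cite{CoxReid1987}. In a smooth model, moving one such parameter by $S^{-1/2}$ moves the estimate of the other by only $1/S$. This principle does not settle the question. The set $\cU$ has boundary points and singularities, notably when $K>\bar K$, and its best approximations can jump with the data. Nor does the principle give lower bounds or the dependence on $M$ and $N$.

\paragraph*{Contributions and Outline}
Section~\ref{sec:prelim} characterizes the identifiability of $\bar\aPhi$ at every rank $K$. For $K\ge\bar K$, it means that the rows of $\bar\V$ are distinct. Under these two conditions, Section~\ref{sec:finite} improves \eqref{eq:old} to $O(1/S^2)$. Theorem~\ref{thm:det} is deterministic. Theorem~\ref{thm:gcm} treats the GCM, and also replaces the factor $N$ of \eqref{eq:old} by a power of $\log N$. In Section~\ref{sec:limit}, Theorem~\ref{thm:limit} shows that $S^2\gin$ and $S^2\gout$ have the same explicit, almost surely positive limit, for Gaussian and non-Gaussian data. This answers the question of~\cite{Zhang2022}. Section~\ref{sec:slow} shows that the rate falls back to $1/S$ for repeated rows (Theorem~\ref{thm:ties}) and gives the limit law for $K<\bar K$ (Theorem~\ref{thm:under}).

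\paragraph*{Notations}
The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator (or Euclidean), Frobenius and maximum-entry norms, and $\lb\cdot,\cdot\rb$ is the entrywise inner product. Quotients such as $1/\U$, and squares of vectors, are entrywise; $\circ$ is the entrywise product. For a square matrix, $\Diag(\cdot)$ is its diagonal part. A subscript $a$ or $b$ selects a row, viewed as a column vector, as in $\vv_a$ or $\ph_a$. For a family $(\B_n)_{n\le N}$ of symmetric matrices, $\B_{ab}\in\R^N$ collects their $(a,b)$ entries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Basic Inequalities}

Replacing $\Y$ by $\bar\aPhi\Y$, we assume $\bar\aPhi=\Id$. Let $\V=\bar\V+\epsilon_0\mathbf 1_{M\times N}$ and $\Lam_n=\Diag(v_{1n},\dots,v_{Mn})=\E\A_n$. A common rescaling of the variances and of $\epsilon_0$ does not change the gaps, so we also assume $\min v_{mn}=1$. For a positive matrix $\U$ define
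\[
\Gamma_{ab}(\U)=\lb\vv_a-\vv_b,\,1/\uu_b-1/\uu_a\rb,\qquad
\Gamma_{ab}=\Gamma_{ab}(\V)=\sum_n\frac{(v_{an}-v_{bn})^2}{v_{an}v_{bn}}.
\]
The \emph{dynamic range} and the \emph{row separation} are
\[
\kappa=\frac{\max\bar v_{mn}}{\min\bar v_{mn}},\qquad \gamma=\frac1N\min_{a\ne b}\Gamma_{ab}.
\]
Thus $1\le v_{mn}\le\kappa$, and $\gamma>0$ if and only if the rows of $\bar\V$ are pairwise distinct. The letters $c,C,C_0,C_1,C_2$ denote positive constants that depend \emph{only on $\kappa$ and $\gamma$}. The first two may change from line to line.

The set $\cU$ is closed and semialgebraic. It is stable under permuting rows, and under overwriting a row or a column by another one. Both solution sets are invariant under signed permutations of the rows of $\aPhi$, with the rows of $\U$ permuted accordingly. We call $\aPhi$ \emph{aligned} if no such permutation decreases $\|\aPhi-\Id\|_F$. Solutions are taken aligned unless stated otherwise.

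\begin{lemm}\label{lem:basic}
Let $O_S(\aPhi)=\min_{\U\in\cU}I_S(\aPhi,\U)$. If $\U$ attains this minimum and $\Res=1/\U-1/\X(\aPhi)$ is its residual, then for all $\aPsi\in\mathcal O(M)$,
\begin{equation}\label{eq:upper}
O_S(\aPsi)-O_S(\aPhi)\le\lb\X(\aPsi)-\X(\aPhi),\Res\rb+D(\X(\aPsi)|\X(\aPhi)).
\end{equation}
Every pair of solutions satisfies $0\le L_S^*-L_S^\bullet\le I_S^\bullet-I_S^*$ and
\begin{equation}\label{eq:sandwich}
\lb\X^\bullet-\X^*,\Res^\bullet\rb-D(\X^*|\X^\bullet)\le I_S^\bullet-I_S^*\le\lb\X^\bullet-\X^*,\Res^*\rb+D(\X^\bullet|\X^*).
\end{equation}
\end{lemm}
\begin{proof}
The three-point identity $D(\X'|\U)-D(\X|\U)=\lb\X'-\X,1/\U-1/\X\rb+D(\X'|\X)$ gives \eqref{eq:upper}. Applying \eqref{eq:upper} in both directions gives \eqref{eq:sandwich}. The remaining inequalities restate $L_S^\bullet\le L_S^*$ and $C_S^*\le C_S^\bullet$.
\end{proof}

\subsection{Identifiability at an Arbitrary Rank}

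Let $C_\infty$ and $L_\infty$ be the objectives \eqref{eq:objectives} with $\Lam_n$ in place of $\A_n$. Let $\cU_0$ be the compact set of minimizers of $D(\V|\cdot)$ over $\cU$, and consider the condition
\begin{equation}\label{eq:distinct}
\text{every }\U\in\cU_0\text{ has pairwise distinct rows.}
\end{equation}
For $K\ge\bar K$ we have $\cU_0=\{\V\}$, so \eqref{eq:distinct} says that $\gamma>0$. Identifiability in that case is known from~\cite{Zhang2020}.

\begin{prop}\label{prop:ident}
For every $K\ge1$, the pairs $(\Id,\U)$ with $\U\in\cU_0$ minimize $C_\infty$. They are the only minimizers, up to signed row permutations, if and only if \eqref{eq:distinct} holds. In that case $\gamma>0$, and $\Gamma_{ab}(\U)>0$ for all $\U\in\cU_0$ and $a\ne b$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:ident}.
\end{proof}

\section{Rate of the Gap between JD+NMF and TL-NMF}

\subsection{Finite-Sample Analysis}\label{sec:finite}

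We measure the sampling error by any number $\eta$ such that
\begin{equation}\label{eq:noise}
\max_n\|\A_n-\Lam_n\|\le\eta,\qquad
\max_n\|\Diag(\A_n)-\Lam_n\|_F\le\eta,\qquad
\beta:=\Big\|\frac1N\sum_n\Diag(\A_n)^{-1}\A_n-\Id\Big\|_F\le\eta.
\end{equation}
The bound \eqref{eq:old} is quadratic in the sampling error. The next one is quartic, and it uses no distributional assumption.

\begin{thm}\label{thm:det}
Let $K\ge\bar K$ and $\gamma>0$. If \eqref{eq:noise} holds with $\eta\le c$, then
\[
\gout\le CN\eta^4,\qquad\text{and}\qquad \|\aPhi^*-\aPhi^\bullet\|_F^2\le C\gout/N\quad\text{for all solutions.}
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

The reason is that, near $\Id$, the residual and the derivative of $\X(\cdot)$ are both of order $\eta$. By \eqref{eq:upper}, the possibly nonsmooth function $O_S$ then has slope of order $N\eta^2$, while $L_S$ has curvature of order $N$. Under the GCM, cancellation between frames reduces the slope further.

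\begin{thm}\label{thm:gcm}
Assume the GCM, $K\ge\bar K$ and $\gamma>0$. For $\delta\in(0,1)$, put $\mu=M+\log(N/\delta)$ and $\nu=(1+M/N)\mu$.
\begin{itemize}
\item[i)] If $S\ge C\nu$, then $\gout\le CN\nu^2/S^2$ with probability at least $1-\delta$.
\item[ii)] If $S\ge CM\nu$, then $\gout\le CM^2\nu^2/S^2$ with probability at least $1-\delta$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:gcm}.
\end{proof}

\begin{rmq}
Take $N\ge M$, so that $\nu\le2\mu$. At confidence $1-\delta$, the bound \eqref{eq:old} requires $S\gtrsim\mu$ and has order $MN\mu/S$. For fixed $\kappa$ and $\gamma$, part i) gives $N\mu^2/S^2$ from a sample size of the same order. Part ii) gives $M^2\mu^2/S^2$, in which $N$ appears only through its logarithm. Neither bound depends on $K$.
\end{rmq}

\subsection{Asymptotic Analysis}\label{sec:limit}

The remaining theorems use the following assumption.
\begin{itemize}
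\item[(A)] The entries of $\Y$ have finite fourth moments, and the Gaussian limit $\Z=(\Z_n)_n$ of $(\sqrt S(\A_n-\Lam_n))_n$ has a density on the space of $N$-tuples of symmetric matrices.
\end{itemize}
It holds under the GCM, where the $[\Z_n]_{ab}$ with $a\le b$ are independent, with variance $\bar v_{an}\bar v_{bn}$ for $a<b$ and $2\bar v_{an}^2$ for $a=b$. Let $\ze\in\R^{M\times N}$ have entries $\zeta_{mn}=[\Z_n]_{mm}$, and put
\[
\theta_{ab}(\U)=\frac{\lb\Z_{ab},1/\uu_b-1/\uu_a\rb}{\Gamma_{ab}(\U)},\qquad
\Z_{ab}^\perp=\Z_{ab}-\theta_{ab}(\V)(\vv_a-\vv_b),
\]
whenever the denominators are nonzero.

Let $K\ge\bar K$. As in the theory of likelihood ratios at singular points~\cite{Chernoff1954,Drton2009}, we approximate $\cU$ by its tangent cone $\cT$ at $\V$. This is the set of limits of $(\U_j-\V)/t_j$ with $\U_j\in\cU$ and $t_j\downarrow0$. It need not be convex. With $\|\T\|_\V=\|\T/\V\|_F$, define
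\[
\varphi(\ze)=\frac12\min_{\T\in\cT}\|\ze-\T\|_\V^2,\qquad \rh=\rh(\ze)=\nabla\varphi(\ze).
\]
The gradient exists for almost every $\ze$.

\begin{thm}\label{thm:limit}
Assume (A), $\gamma>0$ and $\bar K\le K<\min\{M,N\}$. Set
\[
\xi_{ab}=\lb\Z_{ab}^\perp,\rh_a-\rh_b\rb,\qquad \Xi=2\sum_{a<b}\frac{\xi_{ab}^2}{\Gamma_{ab}}.
\]
Then $\Xi>0$ almost surely. As $S\to\infty$, for any measurable choice of solutions,
\[
S^2\big(\gin,\ \gout,\ C_S^\bullet-C_S^*\big)\longrightarrow(\Xi,\ \Xi,\ \Xi/2)\quad\text{in distribution.}
\]
Under the GCM, moreover, $\E\,\Xi\le8\kappa M(M-1)/\gamma$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

Hence both gaps have exact order $1/S^2$, and their ratio tends to one in probability. The two solution sets are disjoint with probability tending to one. In the excluded range $K\ge\min\{M,N\}$, every spectrogram lies in $\cU$ and both gaps vanish.

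\subsection{When is $1/S$ the True Rate?}\label{sec:slow}

We now remove the hypotheses $\gamma>0$ and $K\ge\bar K$ in turn.

\begin{thm}\label{thm:ties}
Assume (A), $\gamma=0$ and $\rank\bar\V=\bar K\le K<\min\{M,N\}$. Then $S\gout$ is bounded in probability, and
\[
p:=\lim_{s\downarrow0}\ \liminf_{S\to\infty}\ \Pr(S\gin>s)>0.
\]
If $K=\bar K$, then $p=1$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:ties}.
\end{proof}

Under these rank conditions, the rate in \eqref{eq:old} can therefore be improved if and only if the rows of $\bar\V$ are distinct.

\begin{thm}\label{thm:under}
Assume (A), $K<\bar K$ and \eqref{eq:distinct}. Almost surely, $\U\mapsto\lb\ze,1/\U\rb$ has a unique minimizer $\U_\ze$ on $\cU_0$. Both $S\gin$ and $S\gout$ converge in distribution to
\begin{equation}\label{eq:underlimit}
\sum_{a<b}\big(\Gamma_{ab}+\Gamma_{ab}(\U_\ze)\big)\big(\theta_{ab}(\U_\ze)-\theta_{ab}(\V)\big)^2.
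\end{equation}
This limit is almost surely positive if, for each $\U\in\cU_0$, there are $a\ne b$ such that $1/\uu_b-1/\uu_a$ is not parallel to $1/\vv_b-1/\vv_a$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:under}.
\end{proof}

\begin{rmq}
The conditions on $\cU_0$ hold for $K=1$ and $\bar\V=\left(\begin{smallmatrix}1&4\\2&1\end{smallmatrix}\right)$, with any $\epsilon_0$ (before rescaling). Indeed, the best approximation with equal rows has rows $(3/2+\epsilon_0,5/2+\epsilon_0)$. It is not stationary under scaling of the first row of $\mathbf W$, because $5(3/2+\epsilon_0)^2\ne(5/2+\epsilon_0)^2$. So \eqref{eq:distinct} holds. Furthermore $\vv_1-\vv_2$ takes both signs, whereas $\uu_1-\uu_2$ cannot do so when $K=1$.
\end{rmq}

\section{Discussion and Concluding Remarks}

When the rank is large enough and the transform is identifiable, the transforms of TL-NMF and JD+NMF differ by $O(1/S)$, which is negligible against their estimation error of order $S^{-1/2}$. The low-rank constraint thus brings no first-order gain in estimating $\bar\aPhi$, and the gap has exact order $1/S^2$. When the rank is too small, TL-NMF still identifies the transform under \eqref{eq:distinct}, but the two estimators can differ at first order. Consistency under a misspecified nuisance model is studied in general in~\cite{Battey2024}.

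Some questions remain. Unlike \eqref{eq:old}, our constants depend on $\kappa$ and $\gamma$. Theorem~\ref{thm:ties} shows that a separation hypothesis is needed, but we have not optimized this dependence. For $N\ge M$, Theorem~\ref{thm:gcm}~ii) scales as $M^4$ up to logarithms, while $\E\,\Xi$ is at most of order $M^2$. Theorem~\ref{thm:ties} does not cover matrices whose nonnegative rank exceeds their rank. Finally, all our statements concern global minimizers and large $S$, and say nothing about $S=1$.

\appendices

\section{Proof of Proposition~\ref{prop:ident}}\label{app:ident}

Put $q_{ab}(\U)=\sum_n(v_{bn}/u_{an}+\log u_{an})$, so that $C_\infty(\aPhi,\U)=\sum_{a,b}\phi_{ab}^2\,q_{ab}(\U)$. Draw $\pi(1),\dots,\pi(M)$ independently with $\Pr(\pi(b)=a)=\phi_{ab}^2$, and let $\U^\pi\in\cU$ have $\uu_{\pi(b)}$ as its $b$-th row. Then
\[
C_\infty(\aPhi,\U)=\E_\pi\,C_\infty(\Id,\U^\pi)\ge\min_{\U'\in\cU}C_\infty(\Id,\U').
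\]
The last minimum is attained exactly on $\cU_0$, which proves the first claim. Equality requires $\U^\pi\in\cU_0$ for every $\pi$ of positive probability. If $\aPhi$ is not a signed permutation, one of its rows has two nonzero entries. Some non-injective $\pi$ then has positive probability, and \eqref{eq:distinct} rules out equality. Conversely, if $\U\in\cU_0$ has $\uu_a=\uu_b$, then $(\aPhi,\U)$ is optimal for every rotation $\aPhi$ of the $(a,b)$ plane.

Under \eqref{eq:distinct}, overwriting row $b$ of $\U\in\cU_0$ by row $a\neq b$ strictly increases the cost, so $q_{ab}>q_{bb}$. Hence $\Gamma_{ab}(\U)=(q_{ab}-q_{bb})+(q_{ba}-q_{aa})>0$. This also forces $\vv_a\ne\vv_b$.

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

We follow a standard scheme of perturbation analysis, in which quadratic growth is played against a Lipschitz perturbation~\cite{Bonnans2000}. Assume $\gamma>0$ and \eqref{eq:noise} with $\eta\le c$. The eigenvalues of $\A_n$, and hence the entries of every $\X(\aPhi)$, then lie in $[1/2,2\kappa]$.

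\subsection{Localization of the Solutions}

\begin{lemm}\label{lem:global}
Every aligned $\aPhi$ satisfies $L_S(\aPhi)-L_S(\Id)\ge N\big(c\|\aPhi-\Id\|_F^2-2\beta\|\aPhi-\Id\|_F\big)$.
\end{lemm}
\begin{proof}
Let $p_a=\max_b\phi_{ab}^2$. The rows with $p_a>1/2$ attain their maxima in different columns. Match them to these columns, match the other rows arbitrarily, and change signs so that the matched entries are nonnegative. Each row is then at squared distance at most $4(1-p_a)$ from its coordinate vector. Since $\aPhi$ is aligned, we get $\|\aPhi-\Id\|_F^2\le4\sum_a(1-p_a)$, and also $\phi_{aa}\ge0$.

The matrix $(\phi_{ab}^2)$ is doubly stochastic, and $\log$ is $\kappa^{-2}$-strongly concave on $[1,\kappa]$. Jensen's inequality with its variance term gives
\[
L_\infty(\aPhi)-L_\infty(\Id)\ge\frac1{4\kappa^2}\sum_{a,b,b'}\phi_{ab}^2\phi_{ab'}^2\|\vv_b-\vv_{b'}\|^2
\ge\frac{N\gamma}{4\kappa^2}\sum_a(1-p_a)\ge\frac{N\gamma}{16\kappa^2}\|\aPhi-\Id\|_F^2.
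\]
Next, $L_S(\aPhi)-L_\infty(\aPhi)=\sum_aw(\ph_a)$ with $w(\ph)=\sum_n[\log(\ph^\tT\A_n\ph)-\log(\ph^\tT\Lam_n\ph)]$. The Hessian of $\log(\ph^\tT\A\ph)$ is
\[
\frac{2\A}{\ph^\tT\A\ph}-\frac{4\A\ph\ph^\tT\A}{(\ph^\tT\A\ph)^2}.
\]
On the segment from $\e_a$ to $\ph_a$ we have $1/2\le\|\ph\|^2\le1$, so $\|\nabla^2w\|\le CN\eta$ there. Moreover, $\nabla w(\e_a)$ is $2N$ times row $a$ of the matrix that defines $\beta$. Therefore
\[
\sum_a\big(w(\ph_a)-w(\e_a)\big)\ge-2N\beta\|\aPhi-\Id\|_F-CN\eta\|\aPhi-\Id\|_F^2.
\]
Add the two bounds and use $\eta\le c$.
\end{proof}

For any $K$ we have $L_S^\bullet\le L_S(\Id)$. For $K\ge\bar K$ we have $\V\in\cU$, so $L_S^*-L_S(\Id)\le D(\X(\Id)|\V)\le CN\eta^2$. Lemma~\ref{lem:global} thus gives a constant $C_1\ge1$ such that
\begin{equation}\label{eq:loc}
\|\aPhi^\bullet-\Id\|_F\le C_1\beta,\qquad\|\aPhi^*-\Id\|_F\le C_1\eta.
\end{equation}

\subsection{Local Estimates}

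Let $K\geq\bar K$. Write $\cB(s)=\{\aPhi\in\mathcal O(M):\|\aPhi-\Id\|_F\le s\}$ and $\cB=\cB(2C_1\eta)$. For $\aPhi\in\cB$, the matrices $\B_n=\aPhi\A_n\aPhi^\tT$ satisfy $\|\B_n-\Lam_n\|\le C\eta$. Any $\aPhi,\aPsi\in\cB$ are related by $\aPsi=e^\Del\aPhi$, with $\Del$ antisymmetric and $\|\aPsi-\aPhi\|_F\le\|\Del\|_F\le2\|\aPsi-\aPhi\|_F$.

\begin{lemm}\label{lem:local}
If $\aPhi\in\cB$ is stationary for $L_S$ and $\aPsi=e^\Del\aPhi\in\cB$ as above, then
\[
\Big|L_S(\aPsi)-L_S(\aPhi)-\sum_{a<b}\Gamma_{ab}\Delta_{ab}^2\Big|\le CN\eta\|\Del\|_F^2.
\]
\end{lemm}
\begin{proof}
Along $s\mapsto e^{s\Del}\aPhi$, $0\le s\le1$, we still have $\|\B_n-\Lam_n\|\le C\eta$. Also $\dot\B_n=\Del\B_n-\B_n\Del$ and $\ddot\B_n=\Del^2\B_n-2\Del\B_n\Del+\B_n\Del^2$. The second derivative of $L_S$ is
\[
\sum_n\tr\big(\Diag(\B_n)^{-1}\ddot\B_n\big)-\sum_{a,n}\big([\dot\B_n]_{aa}/[\B_n]_{aa}\big)^2.
\]
Since $[\dot\B_n]_{aa}=2[\Del(\B_n-\Lam_n)]_{aa}$, the second sum is at most $CN\eta^2\|\Del\|_F^2$. Replacing $\B_n$ by $\Lam_n$ changes the first sum by at most $CN\eta\|\Del\|_F^2$, and turns it into $2\sum_{n,a,b}\Delta_{ab}^2(v_{bn}/v_{an}-1)=2\sum_{a<b}\Gamma_{ab}\Delta_{ab}^2$. Taylor's formula concludes the proof.
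\end{proof}

For $\aPhi\in\mathcal O(M)$ and $\Res\in\R^{M\times N}$, let $\G(\aPhi,\Res)$ have zero diagonal and entries $\sum_nr_{an}[\aPhi\A_n\aPhi^\tT]_{ab}$ for $a\ne b$.

\begin{lemm}\label{lem:slope}
Let $\aPhi,\aPsi\in\cB$. Then $O_S(\aPhi)\le CN\eta^2$ and
\begin{equation}\label{eq:Xlip}
\big|[\X(\aPsi)-\X(\aPhi)]_{an}\big|\le C\eta\|\ps_a-\ph_a\|.
\end{equation}
Let $\Res$ be the residual of any optimal $\U$ at $\aPhi$, and put $\G=\G(\aPhi,\Res)$ and $\J=(\G-\G^\tT)\aPhi$. Then $\|\J\|_F\le CN\eta^2$ and
\begin{equation}\label{eq:semiconcave}
O_S(\aPsi)\le O_S(\aPhi)+\lb\J,\aPsi-\aPhi\rb+CN\eta\|\aPsi-\aPhi\|_F^2.
\end{equation}
Moreover, $\|\Res\|_F^2\le CMN\eta^2$.
\end{lemm}
\begin{proof}
Write $\X=\X(\aPhi)$ and $\mathbf d_a=\ps_a-\ph_a$. Since $\ps_a$ and $\ph_a$ are unit vectors,
\begin{equation}\label{eq:rowexp}
[\X(\aPsi)]_{an}-x_{an}=2\mathbf d_a^\tT(\A_n-x_{an}\Id)\ph_a+\mathbf d_a^\tT(\A_n-x_{an}\Id)\mathbf d_a.
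\end{equation}
The vector $(\A_n-x_{an}\Id)\ph_a=\sum_{b\ne a}[\B_n]_{ab}\ph_b$ has norm at most $C\eta$, and so has $\mathbf d_a$. This proves \eqref{eq:Xlip}. Comparing $\aPhi$ with $\Id$ gives $\|\X-\V\|_F^2\le CN\eta^2$, whence $O_S(\aPhi)\le D(\X|\V)\le CN\eta^2$.

Put $f_{an}=f(x_{an}/u_{an})$, so that $\sum_{a,n}f_{an}=O_S(\aPhi)$. For all $y>0$ we have $|y-1|\le C(\sqrt{f(y)}+f(y))$. Hence
\begin{equation}\label{eq:rf}
|r_{an}|\le C\big(\sqrt{f_{an}}+f_{an}\big).
\end{equation}
With $\sigma_a=\sum_n|r_{an}|$, the Cauchy-Schwarz inequality yields
\[
\Big(\sum_a\sigma_a^2\Big)^{1/2}\le C\big(\sqrt{NO_S(\aPhi)}+O_S(\aPhi)\big)\le CN\eta.
\]
Row $a$ of $\G$ has norm at most $C\eta\sigma_a$. So $\|\G\|_F$ and $\|\J\|_F$ are at most $CN\eta^2$.

Now insert \eqref{eq:rowexp} in \eqref{eq:upper}. The quadratic terms contribute at most $C\sum_a\sigma_a\|\mathbf d_a\|^2\le CN\eta\|\aPsi-\aPhi\|_F^2$. By \eqref{eq:Xlip}, the divergence contributes at most $CN\eta^2\|\aPsi-\aPhi\|_F^2$. The linear terms add up to
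\[
2\lb\G,\aPsi\aPhi^\tT-\Id\rb=\lb\J,\aPsi-\aPhi\rb-\lb\G,(\aPsi-\aPhi)(\aPsi-\aPhi)^\tT\rb.
\]
This proves \eqref{eq:semiconcave}.

Finally, some column $n_0$ has $\sum_af_{an_0}\le C\eta^2\le1$, so the entries of column $n_0$ of $\U$ lie in $[c,C]$. Overwriting any column $n$ by column $n_0$ keeps $\U$ in $\cU$ and gives column $n$ a divergence of at most $CM$. Optimality of $\U$ forces $f_{an}\le CM$. Then \eqref{eq:rf} gives $r_{an}^2\le CMf_{an}$, and we sum over $(a,n)$.
\end{proof}

\subsection{Conclusion}

Take any pair of solutions. Let $d=\|\aPhi^*-\aPhi^\bullet\|_F$, and let $\J^*$ be the matrix of Lemma~\ref{lem:slope} at $(\aPhi^*,\U^*)$. By \eqref{eq:loc} and Lemmas~\ref{lem:basic}, \ref{lem:local} and~\ref{lem:slope},
\[
\tfrac14N\gamma d^2\le L_S^*-L_S^\bullet\le I_S^\bullet-I_S^*\le\|\J^*\|_F\,d+CN\eta d^2.
\]
For $\eta\le c$ it follows that
\begin{equation}\label{eq:master}
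d\le C\|\J^*\|_F/N,\qquad I_S^\bullet-I_S^*\le C\|\J^*\|_F^2/N.
\end{equation}
Since $\|\J^*\|_F\le CN\eta^2$, we get $\gout\le CN\eta^4$. The same chain gives $d^2\le4\gout/(N\gamma)$.

\section{Proof of Theorem~\ref{thm:gcm}}\label{app:gcm}

\subsection{Preliminaries}

\begin{lemm}\label{lem:conc}
Assume the GCM. Fix $\aPsi\in\cB(1/(4\kappa))$, and let $\Res$ be a Borel function of $\X(\aPsi)$. For $x\ge M$,
\[
\Pr\Big(\|\G(\aPsi,\Res)\|_F^2>C\|\Res\|_F^2\,\|\X(\aPsi)\|_\infty^2\,\frac xS\Big)\le\exp\big(-x+CNS\|\aPsi-\Id\|_F^2\big).
\]
\end{lemm}
\begin{proof}
First let $\aPsi=\Id$. The vectors $([\Y^{(s)}]_{an})_{s\le S}\in\R^S$ are independent isotropic Gaussians. Conditioning on $\X=\X(\Id)$ fixes their lengths and fixes $\Res$, while their directions $\bm\omega_{an}$ remain independent and uniform. Fix $a$ and condition also on $(\bm\omega_{an})_n$. The variables $\lb\bm\omega_{an},\bm\omega_{bn}\rb$, for $b\ne a$ and $n\le N$, are then independent, centered and sub-Gaussian with variance proxy $1/S$. So the off-diagonal entries in row $a$ of $\G$ are independent, centered and sub-Gaussian with variance proxy $\|\mathbf r_a\|^2\|\X\|_\infty^2/S$. By a union bound over a $1/2$-net of the unit sphere, of size at most $5^M$, the squared norm of this row exceeds $Cx$ times that proxy with probability at most $e^{-3x}$. Summing over $a$, the event in the lemma has probability at most $e^{-2x}$.

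For general $\aPsi$, the event is the one just considered, evaluated at the rotated data $\aPsi\Y^{(s)}$. We change measure. Put $\bar\Lam_n=\Lam_n-\epsilon_0\Id$ and $\mathbf F_n=\bar\Lam_n^{-1/2}\aPsi\bar\Lam_n\aPsi^\tT\bar\Lam_n^{-1/2}-\Id$, so that $\|\mathbf F_n\|_F\le2\kappa\|\aPsi-\Id\|_F\le1/2$. By a Gaussian integral, the density of the rotated law with respect to the original law has second moment
\[
\prod_n\det(\Id-\mathbf F_n^2)^{-S/2}\le\exp\big(4\kappa^2NS\|\aPsi-\Id\|_F^2\big).
\]
The Cauchy-Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Part i)}

Let $\hat{\bm\Sigma}_n$ be the sample covariance of the whitened $n$-th frame, and let $r=\sqrt{6\mu}$. By \cite[Cor.~5.35 and Lemma~5.36]{Vershynin2012}, when $S\ge(\sqrt M+r)^2$,
\[
\|\hat{\bm\Sigma}_n-\Id\|\le3(\sqrt M+r)/\sqrt S\quad\text{with probability at least }1-2e^{-r^2/2}.
\]
Write the diagonal entries of $\hat{\bm\Sigma}_n$ as $\chi_m^2/S$. On this event $|\chi_m^2/S-1|\le3|\chi_m-\sqrt S|/\sqrt S$. The quantity $(\sum_m(\chi_m-\sqrt S)^2)^{1/2}$ is a $1$-Lipschitz function of standard Gaussians, with second moment at most $2M$. By Gaussian concentration, it is at most $\sqrt{2M}+r$ with probability at least $1-e^{-r^2/2}$.

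Thus the first two quantities in \eqref{eq:noise} are at most $C\sqrt{\mu/S}$, except with probability $3Ne^{-3\mu}$. Apply Lemma~\ref{lem:conc} with $\aPsi=\Id$, $\Res=1/\X(\Id)$ and $x=2\mu$. For $S\ge C\nu$, and except with further probability $e^{-2\mu}$, it gives
\begin{equation}\label{eq:tau}
\beta\le C\tau,\qquad\text{where }\tau^2=\frac{M\mu}{NS}.
\end{equation}
Hence, with probability at least $1-\delta/2$, both \eqref{eq:tau} and \eqref{eq:noise} hold with $\eta^2=C_0\nu/S$ for some $C_0\ge1$. Theorem~\ref{thm:det} gives part i).

\subsection{Proof of Part ii)}

We improve the bound on $\J^*$. Lemma~\ref{lem:conc} does not apply at the random point $\aPhi^*$, and $\J$ need not be continuous in $\aPhi$. We therefore bound $\J$ on nets and transfer the bound by \eqref{eq:semiconcave}.

Consider the radii $s=2^{-j}C_1\eta$, $j\ge0$, that satisfy $s\ge\tau$; note that $\tau\le\eta$. For each, fix an $(s/4)$-net $\mathcal N_s\subset\cB(2s)$ of $\cB(2s)$ with at most $17^{M^2}$ points. At $\aPsi\in\mathcal N_s$, take the lexicographically smallest optimal $\U$, which is a Borel function of $\X(\aPsi)$. Let $\Res_\aPsi$ and $\J_\aPsi$ be the associated matrices. Apply Lemma~\ref{lem:conc} with $x=C_2NSs^2$. The $i$-th smallest radius has $NSs^2\ge4^{i-1}M\mu$, and $M\mu\ge M^2+\log(1/\delta)$. So for large $C_2$ the failure probabilities, summed over all radii and net points, total at most $\delta/2$. Intersecting with the event of part i) and using the last bound of Lemma~\ref{lem:slope}, we get with probability at least $1-\delta$
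\begin{equation}\label{eq:net}
\|\J_\aPsi\|_F\le C\|\Res_\aPsi\|_F\sqrt N\,s\le CN\sqrt M\,\eta s\qquad\text{for all }s\text{ and all }\aPsi\in\mathcal N_s.
\end{equation}

On this event, take any pair of solutions. By \eqref{eq:master} we may assume $\J^*\ne\mathbf 0$. Let $s$ be the smallest of the radii with $s\ge\|\aPhi^*-\Id\|_F$. It exists by \eqref{eq:loc}. By \eqref{eq:loc}, \eqref{eq:master} and \eqref{eq:tau},
\begin{equation}\label{eq:radius}
s\le2\max\{\tau,\|\aPhi^*-\Id\|_F\}\le C\big(\tau+\|\J^*\|_F/N\big).
\end{equation}
The point $\exp(-s\J^*\aPhi^{*\tT}/\|\J^*\|_F)\,\aPhi^*$ lies in $\cB(2s)$, within $s^2/2\le s/4$ of $\aPhi^*-s\J^*/\|\J^*\|_F$. A nearest net point $\aPsi\in\mathcal N_s$ therefore satisfies
\[
\|\aPsi-\aPhi^*\|_F\le2s,\qquad\lb\J^*,\aPsi-\aPhi^*\rb\le-\tfrac12s\|\J^*\|_F.
\]
Write \eqref{eq:semiconcave} from $\aPhi^*$ to $\aPsi$ and from $\aPsi$ to $\aPhi^*$, and add:
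\[
0\le-\tfrac12s\|\J^*\|_F+2s\|\J_\aPsi\|_F+CN\eta s^2.
\]
With \eqref{eq:net} and \eqref{eq:radius}, this gives $\|\J^*\|_F\le C\sqrt M\eta\,(N\tau+\|\J^*\|_F)$. The hypothesis $S\ge CM\nu$ makes $\sqrt M\eta$ small enough to absorb the last term, so $\|\J^*\|_F\le CN\sqrt M\eta\tau$. Then \eqref{eq:master} yields $\gout\le CNM\eta^2\tau^2\le CM^2\nu^2/S^2$.

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\subsection{Preliminaries}

Put $t=S^{-1/2}$. The solution sets depend on the data only through $(\A_n)_n$, and the gaps are semicontinuous, hence Borel, functions of it. By Skorokhod's representation theorem we may assume, here and in the next two appendices, that almost surely
\[
\A_n=\Lam_n+t\Z_n+o(t).
\]
We argue at a fixed sample point, on which the $O$ and $o$ terms may depend. In particular, \eqref{eq:noise} holds with $\eta=O(t)$.

We use the following facts on semialgebraic sets~\cite{Bochnak1998}. Such a set either has nonempty interior, or has positive codimension and measure zero. Semialgebraic maps do not increase dimension. If the fibers of such a map have dimension at most $j$, the dimension of its domain exceeds that of its image by at most $j$. A semialgebraic function is $C^1$ outside a closed semialgebraic set of positive codimension. Finally, $\cT$ is a closed semialgebraic cone, and for each $\T\in\cT$ there are $\U_t\in\cU$ with $\U_t=\V+t\T+o(t)$ as $t\downarrow0$ \cite[Sec.~3.2 and Lemma~3.3]{Drton2009}.

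Let $\mathcal S$ be the largest open set on which $\varphi$ is $C^1$. It is semialgebraic and has full measure. Let $k=\rank\bar\V$, and let $\Pj_1$ and $\Pj_2$ be the orthogonal projectors onto $\ker\bar\V^\tT$ and $\ker\bar\V$. Part a) below is Chernoff's argument~\cite{Chernoff1954}.

\begin{lemm}\label{lem:cone}
Let $K\ge\bar K$.
\begin{itemize}
\item[a)] If $\X_t=\V+t\ze+o(t)$, then $\min_{\U\in\cU}D(\X_t|\U)=t^2\varphi(\ze)+o(t^2)$. If also $\ze\in\mathcal S$, all minimizers $\U_t$ satisfy $1/\U_t-1/\X_t=t\rh(\ze)+o(t)$.
\item[b)] For $\ze\in\mathcal S$ and every $a$, we have $\lb\rh_a(\ze),\bar\vv_a\rb=0$.
\item[c)] Every $\T\in\cT$ satisfies $\rank(\Pj_1\T\Pj_2)\le K-k$.
\item[d)] Let $\mathcal L$ be a linear space of matrices such that $\rh(\ze)\perp\mathcal L$ on a set of positive measure. Then every $\T\in\mathcal L$ satisfies $\rank(\Pj_1\T\Pj_2)\le K-k$.
\end{itemize}
\end{lemm}
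\begin{proof}
If $\T$ is a nearest point of $\cT$ to $\ze\in\mathcal S$, then $\frac12\|\cdot-\T\|_\V^2$ touches $\varphi$ from above at $\ze$. So the nearest point is unique and equals $\Pi(\ze)=\ze-\V\circ\V\circ\rh(\ze)$.

a) We have $D(\X_t|\U_t)\le D(\X_t|\V)=O(t^2)$, so $\T_t=(\U_t-\V)/t$ is bounded. For any bounded family $\T_t$,
\[
D(\X_t|\V+t\T_t)=\tfrac12t^2\|\ze-\T_t\|_\V^2+o(t^2).
\]
Cluster points of $\T_t$ lie in $\cT$, and every element of $\cT$ is the limit of a feasible family. This gives the minimum value, and shows that cluster points are nearest points. For $\ze\in\mathcal S$ we get $\T_t\to\Pi(\ze)$, which is the second claim.

b) Scaling row $a$ of $\mathbf W$ by $1+ts$ shows that $\cT+s\,\e_a\bar\vv_a^\tT\subset\cT$ for all real $s$. Now use the optimality of $\Pi(\ze)$ along this line.

c) Write $\bar\V+t(\T+o(1))$, of rank at most $K$, in singular bases of $\bar\V$. The Schur complement of its leading $k\times k$ block has rank at most $K-k$. Divided by $t$, it converges to the matrix of $\Pj_1\T\Pj_2$.

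d) The set $\{\ze\in\mathcal S:\rh(\ze)\perp\mathcal L\}$ is semialgebraic, so it contains a ball. In that ball $\varphi$, and hence $\rh$, is invariant under translations by $\mathcal L$. At its center $\ze$, for $\T\in\mathcal L$ and small $s$, we get $\Pi(\ze)+s\T=\Pi(\ze+s\T)\in\cT$. By c), the minors of order $K-k+1$ of $\Pj_1(\Pi(\ze)+s\T)\Pj_2$ vanish as polynomials in $s$. Their coefficients of degree $K-k+1$ are the minors of $\Pj_1\T\Pj_2$.
\end{proof}

We also need the first-order conditions. Let $\B_n=\aPhi\A_n\aPhi^\tT$. Differentiating along rotations of the $(a,b)$ plane gives
\begin{equation}\label{eq:stat}
\lb\B_{ab},1/\uu_b-1/\uu_a\rb=0\quad\text{for }(\aPhi,\U)=(\aPhi^*,\U^*)\text{ and for }(\aPhi,\U)=(\aPhi^\bullet,\X^\bullet).
\end{equation}
If $\aPhi=e^{\mathbf E}$ with $\mathbf E$ antisymmetric and $\mathbf E\to\mathbf0$, then for $a\ne b$
\begin{equation}\label{eq:lin}
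\B_{ab}=t\Z_{ab}-E_{ab}(\vv_a-\vv_b)+o(t+\|\mathbf E\|).
\end{equation}
Let $\gamma>0$. For any $K$, \eqref{eq:loc} gives $\aPhi^\bullet=e^{\mathbf E^\bullet}$ with $\mathbf E^\bullet=O(t)$. Then \eqref{eq:rowexp}, \eqref{eq:stat} and \eqref{eq:lin} yield
\begin{equation}\label{eq:jd}
\X^\bullet=\V+t\ze+o(t),\qquad E^\bullet_{ab}=t\theta_{ab}(\V)+o(t),\qquad\B^\bullet_{ab}=t\Z_{ab}^\perp+o(t).
\end{equation}

\subsection{Convergence}

Almost surely $\ze\in\mathcal S$. Take any sequence of pairs of solutions. By Theorem~\ref{thm:det}, $\aPhi^*=e^\Del\aPhi^\bullet$ with $\Del=O(t^2)$. Expanding $\B_n^*=e^\Del\B_n^\bullet e^{-\Del}$ gives, for $a\neq b$,
\begin{equation}\label{eq:diff}
\B^*_{ab}=\B^\bullet_{ab}-\Delta_{ab}(\vv_a-\vv_b)+O(t^3),\qquad
\mathbf x_a^*-\mathbf x_a^\bullet=2t\sum_{b\ne a}\Delta_{ab}\Z_{ab}^\perp+o(t^3).
\end{equation}
In particular $\X^*-\X^\bullet=O(t^3)$. By Lemma~\ref{lem:cone}~a), each of $\Res^\bullet$, $\Res^*$ and $1/\U^*-1/\X^\bullet$ equals $t\rh+o(t)$. Subtracting the two instances of \eqref{eq:stat} now gives
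\[
-\Gamma_{ab}\Delta_{ab}-t^2\xi_{ab}=o(t^2).
\]
The divergences in \eqref{eq:sandwich} are $O(t^6)$, so its two sides agree up to $o(t^4)$. With \eqref{eq:diff} and $\Z^\perp_{ab}=\Z^\perp_{ba}$, we obtain
\[
I_S^\bullet-I_S^*=-2t^2\sum_{a<b}\Delta_{ab}\xi_{ab}+o(t^4)=t^4\,\Xi+o(t^4).
\]
Lemma~\ref{lem:local} gives $L_S^*-L_S^\bullet=t^4\Xi/2+o(t^4)$, hence $C_S^\bullet-C_S^*=t^4\Xi/2+o(t^4)$. The solutions were arbitrary, so these limits apply to the pairs that attain $\gin$ and $\gout$.

\subsection{Positivity of the Limit}

We can write $\xi_{ab}=\lb\Z_{ab},\mathbf m_{ab}\rb$, where
\[
\mathbf m_{ab}=\rh_a-\rh_b-\frac{\lb\vv_a-\vv_b,\rh_a-\rh_b\rb}{\Gamma_{ab}}\,(1/\vv_b-1/\vv_a)
\]
depends only on $\ze$. Since $\Z$ has a density, by Fubini's theorem it suffices to show that some $\mathbf m_{ab}$ is nonzero for almost every $\ze$. They all vanish exactly when $\rh$ lies in the linear space
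\[
\mathcal K=\{\Res:\ \mathbf r_a-\mathbf r_b\in\R\,(1/\vv_b-1/\vv_a)\text{ for all }a\ne b\}.
\]
Suppose this happens on a set of positive measure. By Lemma~\ref{lem:cone}~d), all matrices in $\Pj_1\mathcal K^\perp\Pj_2$ have rank at most $K-k<\min\{M,N\}-k$. So this space is a proper subspace of $\Pj_1\R^{M\times N}\Pj_2$, and some nonzero $\Res=\Pj_1\Res\Pj_2$ is orthogonal to it. Then $\Res\perp\mathcal K^\perp$, that is, $\Res\in\mathcal K$.

Write $\mathbf r_a-\mathbf r_b=\alpha_{ab}(1/\vv_b-1/\vv_a)$. The rows of $\Res$ lie in $\ker\bar\V$, and $\vv_a-\vv_b=\bar\vv_a-\bar\vv_b$. Hence $\alpha_{ab}\Gamma_{ab}=\lb\mathbf r_a-\mathbf r_b,\vv_a-\vv_b\rb=0$, and all rows of $\Res$ are equal. But $\bar\V^\tT\Res=\mathbf0$ and $\bar\V$ is positive, so $\Res=\mathbf0$. This is a contradiction.

\subsection{The Mean under the GCM}

For the weights $(v_{an}v_{bn})_n$, the vector $\mathbf m_{ab}$ is an orthogonal projection of $\rh_a-\rh_b$. Since $\Z_{ab}$ is independent of $\ze$,
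\[
\E(\xi_{ab}^2\mid\ze)\le\sum_nv_{an}v_{bn}(\rho_{an}-\rho_{bn})^2\le2\kappa\big(\|\vv_a\circ\rh_a\|^2+\|\vv_b\circ\rh_b\|^2\big).
\]
Also $\|\V\circ\rh\|_F^2=2\varphi(\ze)\le\|\ze\|_\V^2$, whose mean is at most $2MN$. Summing over $a<b$ and using $\Gamma_{ab}\ge N\gamma$ gives $\E\,\Xi\le8\kappa M(M-1)/\gamma$.

\section{Proof of Theorem~\ref{thm:ties}}\label{app:ties}

Write $a\sim b$ if $\vv_a=\vv_b$, and call a pair $a<b$ with $a\sim b$ \emph{tied}. Let $\mathcal G$ be the group of orthogonal matrices that are block diagonal for the classes of $\sim$. Its dimension $d$ is the number of tied pairs. For $\Q\in\mathcal G$, put
\[
[\ze(\Q)]_{mn}=[\Q\Z_n\Q^\tT]_{mm},\qquad\ell(\Q)=-\tfrac12\|\ze(\Q)\|_\V^2,\qquad h(\Q)=\ell(\Q)+\varphi(\ze(\Q)).
\]
Let $\omega=\min_{\arg\min\ell}h-\min_{\mathcal G}h$. Then $\omega>0$ unless $\ell$ and $h$ have a common minimizer on $\mathcal G$.

\subsection{Reduction to a Limit Problem}

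Let $\aPhi$ be the transform in a solution of either problem, and let $\mathbf K_n$ be the correlation matrix of $\B_n=\aPhi\A_n\aPhi^\tT$. Then
\[
L_S(\aPhi)-MN-\sum_n\log\det\A_n=-\sum_n\log\det\mathbf K_n=\sum_{n,i}f(\lambda_i(\mathbf K_n)),
\]
where the $\lambda_i$ are the eigenvalues. This expression is $O(t^2)$ at $\Id$, and $L_S(\aPhi)\le L_S(\Id)+O_S(\Id)=L_S(\Id)+O(t^2)$. So $\mathbf K_n=\Id+O(t)$. It follows that $\Lam_n\ph_a=x_{an}\ph_a+O(t)$, that is, $\phi_{ab}(\vv_b-\mathbf x_a)=O(t)$.

Pass to a subsequence on which $\aPhi$ converges. Each row of the limit is supported in one class. After a row permutation, the limit is therefore some $\Q_0\in\mathcal G$, and $\mathbf x_a\to\vv_a$. Hence $\phi_{ab}=O(t)$ for $a\not\sim b$, and $\ph_a^\tT(\Lam_n-v_{an}\Id)\ph_b=O(t^2)$ for $a\sim b$. The diagonal blocks of $\B_n$ are thus those of $\Lam_n+t\Q_0\Z_n\Q_0^\tT+o(t)$.

For $\Q\in\mathcal G$ we deduce $\X(\Q\aPhi)=\V+t\ze(\Q\Q_0)+o(t)$. Moreover $\lb\X(\Q\aPhi),1/\V\rb$ does not depend on $\Q$, since $\Q$ preserves the trace of each block. Expanding the logarithm and using Lemma~\ref{lem:cone}~a), we get
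\[
L_S(\Q\aPhi)-L_S(\aPhi)=t^2\big(\ell(\Q\Q_0)-\ell(\Q_0)\big)+o(t^2),\qquad O_S(\Q\aPhi)=t^2\varphi(\ze(\Q\Q_0))+o(t^2).
\]
So a limit $\Q^\bullet$ of JD solutions minimizes $\ell$, and a limit $\Q^*$ of TL-NMF solutions minimizes $h$. Along a common subsequence,
\[
S(I_S^\bullet-I_S^*)\to\big(h(\Q^\bullet)-h(\Q^*)\big)+\big(\ell(\Q^*)-\ell(\Q^\bullet)\big)\in[\omega,\infty).
\]
Every subsequence of pairs of solutions has a further subsequence of this kind. Hence $S\gout$ is bounded and $\liminf S\gin\ge\omega$, almost surely. By Fatou's lemma, $p\ge\Pr(\omega>0)$.

\subsection{Common Minimizers}

Let $\mathcal F_0$ be the set of $\ze\in\mathcal S$ such that $\rh_a(\ze)=\rh_b(\ze)$ for all tied pairs, and let $\mathcal F$ be its interior. We claim that, almost surely, every common minimizer $\Q$ of $\ell$ and $h$ has $\ze(\Q)\in\mathcal F$.

Let $\mathcal Z$ be the semialgebraic set of those $\Z$ for which $\Id$ is a common minimizer and $\ze\notin\mathcal F$. A rotation by an angle $s$ in the plane of a tied pair preserves $\ze_a+\ze_b$, and replaces $\ze_a-\ze_b$ by $\cos(2s)(\ze_a-\ze_b)+2\sin(2s)\Z_{ab}$. Minimality of $\ell$ thus requires
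\[
\Z_{ab}\perp(\ze_a-\ze_b)/\vv_a^2,\qquad\text{and}\qquad\Z_{ab}=\mathbf0\ \text{ if }\ze_a=\ze_b.
\]
So the fiber of $\mathcal Z$ over any $\ze$ has codimension at least $d$.

Let $\mathcal E$ be the union of the complement of $\mathcal S$, the set $\mathcal F_0\setminus\mathcal F$, and the hyperplanes $\lb(\ze_a-\ze_b)/\vv_a^2,\bar\vv_a\rb=0$ for tied pairs. It has positive codimension. If $\ze\notin\mathcal E\cup\mathcal F$, some tied pair has $\rh_a\ne\rh_b$, and stationarity of $h-\ell$ adds the condition $\Z_{ab}\perp\rh_a-\rh_b$. This condition is independent of the previous one: by Lemma~\ref{lem:cone}~b), $\rh_a-\rh_b$ is orthogonal to $\bar\vv_a=\bar\vv_b$, while $(\ze_a-\ze_b)/\vv_a^2$ is not. These fibers have codimension at least $d+1$.

Consequently $\mathcal Z$ has codimension at least $d+1$. The image of $\mathcal G\times\mathcal Z$ under $(\Q,\Z)\mapsto(\Q^\tT\Z_n\Q)_n$ is then a null set, which proves the claim.

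\subsection{Conclusion}

Fix a tied pair and let $\mathcal L=\{(\e_a-\e_b)\y^\tT:\y\in\R^N\}$. Then $\rh\perp\mathcal L$ on $\mathcal F$, and $\Pj_1(\e_a-\e_b)=\e_a-\e_b$. Recall that $k=\bar K$. If $K=k$, Lemma~\ref{lem:cone}~d) and $\Pj_2\ne\mathbf0$ show that $\mathcal F$ is empty. So $\omega>0$ almost surely, and $p=1$.

Let $K>k$, and suppose that $\mathcal F$ is dense. It then has full measure, so the locally Lipschitz function $\varphi$ is invariant under translations by $\mathcal L$. The same holds for its zero set $\cT$. Since $\bar K=k$, the cone $\cT$ contains every sum of $K-k$ nonnegative matrices of rank one. Thus it contains
\[
\T=(\e_a-\e_b)\y^\tT+\sum_{i=1}^{K-k}\mathbf w_i\mathbf h_i^\tT\qquad\text{for all }\y\text{ and all }\mathbf w_i,\mathbf h_i\ge0.
\]
As $K-k+1\le\min\{M,N\}-k$, a generic choice gives $\rank(\Pj_1\T\Pj_2)=K-k+1$. This contradicts Lemma~\ref{lem:cone}~c).

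We can therefore pick $\ze^0$ outside the closure of $\mathcal F$, with distinct rows. Let $\Z^0$ be the family of diagonal matrices whose diagonals are the columns of $\ze^0$. Conjugation by $\Q\in\mathcal G$ preserves the Frobenius norm of each block. So at $\Z^0$ the minimizers of $\ell$ are those $\Q$ that keep every $\Z_n^0$ diagonal, namely the signed permutations in $\mathcal G$. The set $\mathcal F$ is invariant under row permutations within classes. By compactness of $\mathcal G$, for all $\Z$ near $\Z^0$ every minimizer $\Q$ of $\ell$ has $\ze(\Q)\notin\mathcal F$. A nondegenerate Gaussian law charges this neighborhood, so the claim gives $\Pr(\omega>0)>0$.

\section{Proof of Theorem~\ref{thm:under}}\label{app:under}

The concave function $\ze\mapsto\min_{\U\in\cU_0}\lb\ze,1/\U\rb$ is differentiable almost everywhere. At such a point, every minimizer $\U$ has $1/\U$ equal to the gradient. This proves the uniqueness of $\U_\ze$.

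Take any sequence of pairs of solutions. Proposition~\ref{prop:ident} gives $\gamma>0$, so \eqref{eq:jd} applies. The matrices $\U^*$ and $\U^\bullet$ stay bounded, because $C_S\ge\sum_{m,n}\log u_{mn}$ and $u_{mn}\ge\epsilon_0$. Cluster points of $(\aPhi^*,\U^*)$ minimize $C_\infty$. By Proposition~\ref{prop:ident}, $\aPhi^*=e^{\mathbf E^*}$ with $\mathbf E^*\to\mathbf0$, the cluster points of $\U^*$ lie in $\cU_0$, and $\liminf\Gamma_{ab}(\U^*)>0$. Equations \eqref{eq:stat} and \eqref{eq:lin} then give $\mathbf E^*=O(t)$ and $E^*_{ab}=t\theta_{ab}(\U^*)+o(t)$. In particular, $\X^*=\V+t\ze+o(t)$.

Let $(\X,\U)$ be $(\X^*,\U^*)$ or $(\X^\bullet,\U^\bullet)$. Subtracting $D(\V|\U)\ge D(\V|\U_\ze)$ from $D(\X|\U)\le D(\X|\U_\ze)$ gives $\lb\X-\V,1/\U-1/\U_\ze\rb\le0$. Divide by $t$. Since the cluster points of $\U$ lie in $\cU_0$, both $\U^*$ and $\U^\bullet$ tend to $\U_\ze$. Thus
\[
\mathbf E^*/t\to\bm\Theta^*:=(\theta_{ab}(\U_\ze)),\qquad\mathbf E^\bullet/t\to\bm\Theta^\bullet:=(\theta_{ab}(\V)).
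\]

If $\mathbf E=t\bm\Theta+o(t)$ is antisymmetric, row $a$ of $\X(e^{\mathbf E})-\X(\Id)$ equals
\[
t^2\sum_{b\ne a}\big(2\Theta_{ab}\Z_{ab}+\Theta_{ab}^2(\vv_b-\vv_a)\big)+o(t^2).
\]
For $\U\in\{\V,\U_\ze\}$ this gives $\lb\X(e^{\mathbf E})-\X(\Id),1/\U\rb=t^2F_\U(\bm\Theta)+o(t^2)$, where
\[
F_\U(\bm\Theta)=\sum_{a<b}\Gamma_{ab}(\U)\big(\Theta_{ab}^2-2\Theta_{ab}\theta_{ab}(\U)\big).
\]
In \eqref{eq:sandwich}, we have $\X^\bullet-\X^*=O(t^2)$, the divergences are $O(t^4)$, and both residuals tend to $1/\U_\ze-1/\V$. Therefore
\[
S(I_S^\bullet-I_S^*)\to\big(F_{\U_\ze}(\bm\Theta^\bullet)-F_{\U_\ze}(\bm\Theta^*)\big)+\big(F_\V(\bm\Theta^*)-F_\V(\bm\Theta^\bullet)\big).
\]
Completing the squares gives \eqref{eq:underlimit}. Under the last hypothesis of the theorem, for almost every fixed $\ze$ some difference $\theta_{ab}(\U_\ze)-\theta_{ab}(\V)$ is a nonzero linear form in $\Z_{ab}$. Fubini's theorem then shows that the limit is almost surely positive.

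\end{document}
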